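# Estimating the Optimal Value When No Good Policy Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2021) showed that model selection in reinforcement learning improves if the optimal value $V^*$ can be estimated faster than a good policy can be learned, and asked whether this is possible. The known fast estimators rely on linear rewards and on conditions on the feature distribution. We study the question for an arbitrary policy class that contains an optimal policy, with no condition on the distribution of states.

The answer depends on the feedback. If the environment reveals the correct action after each step, the minimax error for $V^*$ after $n$ episodes is $\widetilde\Theta(\min\{1,\sqrt{d/n}\})$, where $d$ is the Natarajan dimension of the class. This rate is independent of the numbers of states and actions and polylogarithmic in the horizon. Consequently, there is a class whose optimal value can be estimated at rate $\widetilde O(1/\sqrt n)$ although no number of episodes suffices to learn a good policy.

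With reward feedback alone, no such class exists. We prove a lower bound on value estimation for every policy class. It implies that estimation is at most quadratically easier than learning in general MDPs, and no easier in bandit classification, up to logarithmic factors.

## 1 INTRODUCTION

Learning a policy with a rich function class can take a great deal of data. Before paying that cost, one would like to know what the best policy would earn. This number, $V^*$, is also central to online model selection: a learner that knows it can discard any model whose returns fall short.

Lee et al. (2021) made this connection quantitative. They considered base algorithms with regret $\mathcal R\sqrt n$ and showed that estimators with error of order $\mathcal V/\sqrt n$, for $\mathcal V\ll\mathcal R$, would improve their guarantees. They closed by asking whether estimating $V^*$ is easier than finding the optimal policy.

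Existing positive answers concern linear models with well-behaved features. We ask what is possible when the only assumption on the state distribution and the policy class is that the class contains an optimal policy.

**Our contributions** We first study MDPs in which each wrong action is corrected. For every policy class we determine the minimax error of estimating $V^*$, up to logarithmic factors (Section 5). It is governed by the Natarajan dimension, which Brukhim et al. (2022) proved does *not* govern learning. The two tasks can therefore be infinitely far apart, with $\mathcal V=\widetilde O(1)$ and no sublinear regret bound at all. The estimator is the best empirical return in the class (Section 4). This number is accurate even when the policy attaining it is poor.

We then remove the corrections (Section 6). We define the capacity $\mathfrak C$ of a policy class and show that, for every class, estimating $V^*$ to inverse polylogarithmic accuracy takes $\widetilde\Omega(\mathfrak C)$ episodes. Learning to that accuracy takes $\widetilde O(\mathfrak C^2)$ episodes in general MDPs and $\widetilde O(\mathfrak C)$ in bandit classification.

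## 2 RELATED WORK

**Fast Value Estimation** Kong and Valiant (2018) estimate the best linear prediction error in dimension $p$ from about $\sqrt p$ samples. Kong et al. (2020) obtain the same saving for $V^*$ in linear contextual bandits with Gaussian contexts. Foster et al. (2019) use a related estimator for model selection.

The closest work is Lee et al. (2023). They extend the saving to well-conditioned contexts with known moments, and give a family without good conditioning that needs $\Omega(p)$ samples. Our bounds apply to each policy class separately. For binary classification, Vadhan (2017) and Kothari and Livni (2018) show that refuting a class is polynomially equivalent to learning it, and Blais et al. (2021) relate testing to VC-type dimensions.

**Multiclass and Policy Learning** With unboundedly many labels, learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Cohen et al. (2025) show that the Natarajan dimension controls the leading term of the agnostic sample complexity when the DS dimension is finite. Our upper bound needs no such condition. For bandit feedback, Hanneke et al. (2026) study noiseless learning of arbitrary classes, and Erez et al. (2024, 2026) study noisy sparse rewards. Jia et al. (2023) study policy classes in MDPs on a fixed state space. These works concern learning rather than the value $V^*$.

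**Techniques** Compression relative to a list of labels comes from Brukhim et al. (2022), and compression by boosting from David et al. (2016). Moment matching is the standard route to lower bounds for nonsmooth functionals (Cai and Low, 2011; Wu and Yang, 2019). To keep our hard instances realizable by an arbitrary class, we combine it with the spread lemma (Alweiss et al., 2021; Frankston et al., 2021).

## 3 SETTING

We consider episodic MDPs with horizon $H$, state space $\mathcal S$, action space $\mathcal U$ and returns in $[0,1]$. A known map $\phi:\mathcal S\to\mathcal X$ assigns features to states. A policy class is a set $\Pi$ of maps $[H]\times\mathcal X\to\mathcal U$. The sets $\mathcal S,\mathcal U,\mathcal X$ are countable. We fix $\Pi$ and allow any $\mathcal S$ and $\phi$.

Write $V^\pi$ for the expected return of $\pi$, $V^*_\Pi=\sup_{\pi\in\Pi}V^\pi$, and $V^*$ for the optimal value over all policies. An instance is *realizable* if $V^\pi=V^*$ for some $\pi\in\Pi$.

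**Definition 1.** A *corrected MDP* generates $\tau=(s_1,y_1,\dots,s_H,y_H,s_{H+1})$ by $s_1\sim\rho$ and $(y_h,s_{h+1})\sim P_h(\cdot\mid s_h)$, with $\rho$ and $P$ unknown. Here $y_h\in\mathcal U\cup\{\bot\}$ is the correct action, and $\bot$ means that none is correct. The agent sees $s_h$, plays $u_h$, and then sees $y_h$ and $s_{h+1}$. Its return is $R(\tau,b)\in[0,1]$, where $b_h=\mathbf 1\{u_h=y_h\}$ and $R$ is a known function, nondecreasing in $b$.

This is an MDP whose full state is the history. Random rewards can be recorded in the states $s_h$.

For example, suppose a supervisor overrides wrong actions, and $R=\prod_h b_h$ rewards episodes with no override. The optimal action then maximizes $\sum_{s'}P_h(u,s'\mid s)V^*_{h+1}(s')$, so it need not be the most frequent correction. When $H=1$ and $R=b_1$, the problem is multiclass classification and $V^*$ is the Bayes accuracy.

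**Definition 2.** A class *shatters* points $z_1,\dots,z_d$ if there are pairs of labels $u_i^0\ne u_i^1$ such that each vector in $\prod_i\{u_i^0,u_i^1\}$ is the pattern of some member on these points. The *Natarajan dimension* is the largest such $d$.

We write $d$ for the Natarajan dimension of $\Pi$ on $[H]\times\mathcal X$, and assume $d\ge1$. We use Natarajan's lemma (Natarajan, 1989): if a set $F$ of vectors of length $m$ has dimension at most $d$ and at most $k$ values in each coordinate, then
$$|F|\le (mk^2)^d. \tag{1}$$

**Problem Statement** For a family of instances, define
$$\mathrm{Est}_n=\inf\sup\,\mathbb E|\widehat V-V^*|,\qquad \mathrm{Learn}_n=\inf\sup\,\mathbb E[V^*-V^{\hat\pi}].$$
The infimum is over adaptive algorithms that use $n$ episodes, and the supremum is over realizable members of the family. The policy $\hat\pi$ need not belong to $\Pi$. The best coefficients of the $1/\sqrt n$ rate over $T$ episodes are
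$$\mathcal V_T=\max_{n\le T}\sqrt n\,\mathrm{Est}_n,\qquad \mathcal R_T=\max_{n\le T}\sqrt n\,\mathrm{Learn}_n .$$
We want to know when $\mathcal V_T\ll\mathcal R_T$. Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

## 4 ESTIMATION APPROACH

### 4.1 Algorithm

In a corrected MDP, one trajectory determines the return that every policy would have received. The estimator reports the largest average.

> **Algorithm 1: Empirical Maximum**
> 1. Play $n$ episodes with arbitrary actions and record $\tau^1,\dots,\tau^n$.
> 2. For $\pi\in\Pi$, let $b^i_h(\pi)=\mathbf 1\{\pi(h,\phi(s^i_h))=y^i_h\}$.
> 3. Return $\widehat V=\max_{\pi\in\Pi}\frac1n\sum_{i}R(\tau^i,b^i(\pi))$.

### 4.2 Why the maximum does not overshoot

Uniform convergence can fail here, and the maximizer can have true value far below $\widehat V$. We show instead that some *other* policy has value nearly $\widehat V$.

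Set $N=nH$ and $k=(4N)^2$. Call an action $u$ *likely* at $z=(h,s)$ if $P_h(y_h=u\mid s)\ge1/k$. Let $L(z)$ be the set of likely actions, so that $|L(z)|\le k$.

The argument has two steps. First, no policy in $\Pi$ matches unlikely corrections in more than $\widetilde O(d)$ episodes. Second, the likely matches of any policy can be reproduced from $\widetilde O(d)$ examples by a decoder that knows the lists $L(z)$. The decoded policy generalizes, so its value certifies $\widehat V$. The agent cannot construct that policy, because the lists depend on the unknown $P$. For estimating $V^*$, its existence is enough.

## 5 MAIN RESULT

The first step is the following lemma.

**Lemma 1.** *With probability at least $1-\delta$, every $\pi\in\Pi$ matches an unlikely correction in fewer than $j=\lceil d\log_2(nk^2)+\log_2(1/\delta)\rceil$ episodes.*

It leads to a characterization that holds for every policy class.

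**Theorem 1.** *Let $\Pi$ have Natarajan dimension $d$, and consider corrected MDPs.*

*(a) On every instance, realizable or not, with probability at least $1-\delta$,*
$$V^*_\Pi-\epsilon\le\widehat V\le V^*+\epsilon,\qquad \epsilon=O\!\left(\sqrt{\frac{d\log^3(2nH)+\log(1/\delta)}{n}}\right).$$
*In particular, $\mathrm{Est}_n=O\big(\sqrt{d\log^3(2nH)/n}\big)$.*

*(b) If $d<\infty$, then $\mathrm{Est}_n\ge c\min\{1,\sqrt{d/n}\}/\log^{3/2}(2d)$. If $d=\infty$, then $\mathrm{Est}_n\ge1/20$ for all $n$.*

Thus $\mathrm{Est}_n\to0$ exactly when the Natarajan dimension is finite. Learning requires strictly more.

**Corollary 1.** *There is a policy class for which, in corrected MDPs and for every $n$,*
$$\mathrm{Est}_n=O\big(\log^{3/2}(2n)/\sqrt n\big)\qquad\text{and}\qquad\mathrm{Learn}_n\ge1/4 .$$

| Setting | Estimating $V^*$ | Learning |
|---|---|---|
| Gaussian linear contextual bandits (Kong et al., 2020) | $\sqrt p$ | $p$ |
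| Corrected MDPs, any class | $d$ | can be infinite with $d=1$ |
| Bandit classification, any class | $\mathfrak C$ | $\mathfrak C$ |
| All MDPs, any class | at least $\mathfrak C$ | at most $\mathfrak C^2$ |

*Table 1: Episodes required, ignoring logarithms and the dependence on accuracy. The first row fixes the number of actions. The last two rows are proved in Section 6.*

### 5.1 Proofs

We prove Lemma 1, Theorem 1(a) and Corollary 1 here. Theorem 1(b) is proved in Appendix A.2. For $z=(h,s)$ we abbreviate $\pi(z)=\pi(h,\phi(s))$.

#### 5.1.1 Proof of Lemma 1

We may assume $j\le n$. Fix $j$ distinct episodes and one step in each; there are at most $N^j$ choices. Condition on the states at these steps. The $j$ corrections are then independent, with laws $p_1,\dots,p_j$.

Generate the $i$th correction by drawing $k$ independent candidates from $p_i$ and selecting one uniformly. Let $\hat p_i$ be the empirical law of the candidates and $K_i$ the set of unlikely actions among them. Put $\beta_i=\max_{u\in K_i}\hat p_i(u)$, with $\beta_i=0$ if $K_i$ is empty. Since $\mathbb E\|\hat p_i-p_i\|_2^2\le1/k$,
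$$\mathbb E\beta_i\le\frac1k+\frac1{\sqrt k}\le\frac1{2N}.$$

Given the candidates, (1) shows that $\Pi$ has at most $(nk^2)^d$ patterns in $\prod_iK_i$. Each is selected with probability at most $\prod_i\beta_i$. The $\beta_i$ are independent, so a union bound gives failure probability at most
$$N^j(nk^2)^d(2N)^{-j}\le\delta.\qquad\square$$

#### 5.1.2 Proof of Theorem 1(a)

The lower inequality is Hoeffding's inequality for a fixed policy with value arbitrarily close to $V^*_\Pi$. For the upper inequality we may assume $d\le n$.

*Sequential weights.* Let $F$ be a finite set of vectors of length $m$. Among the members beginning with $u_{<i}$, let $\omega_i(u\mid u_{<i})$ be the fraction whose $i$th entry is $u$. Set it to zero if there are no such members. For every $(u_1,\dots,u_m)\in F$,
$$\prod_{i=1}^m\omega_i(u_i\mid u_{<i})=1/|F|. \tag{2}$$

A *block* of length $m$ consists of a position $i\in[m]$ and labeled examples $(z_r,u_r)$ for the other $m-1$ positions. A block predicts at a point $z$ as follows. Set $z_i=z$, let $F$ be the set of patterns of $\Pi$ on $z_1,\dots,z_m$ that lie in $\prod_rL(z_r)$, and output a maximizer of $\omega_i(\cdot\mid u_{<i})$. Ties are broken by a fixed rule.

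*Compression.* Choose $m=O(d\log 2N)$ with $m\ge4d\log_2(mk^2)$. For $\pi\in\Pi$, let $S_\pi$ be the set of observed examples $(z,y)$ with $\pi(z)=y\in L(z)$. Suppose it is nonempty.

Take any $m$ examples from $S_\pi$, with repetition allowed, and predict each from the block formed by the others. Their labels form a member of $F$, and a mistake at position $i$ implies $\omega_i(u_i\mid u_{<i})\le1/2$. By (1) and (2), there are at most $m/4$ mistakes.

Now draw the $m$ examples independently from any distribution on $S_\pi$, and draw the position uniformly. By averaging, some block has error at most $1/4$ under that distribution. The minimax theorem then gives a distribution over blocks that errs on each example of $S_\pi$ with probability at most $1/4$.

Draw $t=\lceil8\ln(2N)\rceil$ blocks from it. By Hoeffding's inequality, their plurality vote errs somewhere on $S_\pi$ with probability at most $Ne^{-t/8}<1$. Hence some vote $g_\pi$ of $t$ blocks of observed examples is correct on all of $S_\pi$. If $S_\pi$ is empty, any vote will do.

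*Generalization.* A vote is specified by the positions of its blocks and the indices of their examples. There are at most $(2N)^{mt}$ specifications, and each involves at most $mt$ episodes. Fix one and condition on those episodes. The vote is then a fixed policy $[H]\times\mathcal S\to\mathcal U$, whose returns on the other episodes are independent with mean at most $V^*$. So with probability at least $1-\delta$, every vote has total return at most
$$mt+nV^*+\sqrt{\tfrac n2\big(mt\ln(2N)+\ln(1/\delta)\big)} .$$

In an episode where $\pi$ has no unlikely match, $g_\pi$ matches every correction that $\pi$ matches. By monotonicity of $R$, it earns at least as much. Lemma 1 therefore gives
$$\widehat V\le V^*+\frac{j+mt}n+\sqrt{\frac{mt\ln(2N)+\ln(1/\delta)}{2n}} .$$
Here $mt=O(d\log^2 2N)$, so the term $(j+mt)/n$ is absorbed whenever $\epsilon\le1$. Rescaling $\delta$ proves the claim, and integrating the tail gives the bound on $\mathrm{Est}_n$. $\square$

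#### 5.1.3 Proof of Corollary 1

A *pseudo-cube* of dimension $m$ is a finite nonempty set of vectors of length $m$ in which, for each member and each coordinate, another member differs from it in exactly that coordinate. Brukhim et al. (2022, Theorem 2) construct a class of Natarajan dimension $1$ whose projections contain pseudo-cubes of arbitrarily large dimension. Keeping only countably many points and functions that witness this makes the class countable. Take it as $\Pi$, with $H=1$. Theorem 1(a) gives the estimation bound.

For learning, take a pseudo-cube on $m\ge2n$ points. Draw the state uniformly from these points, let a uniformly random member supply the corrections, and put $R=b_1$. The instance is realizable with $V^*=1$. A fresh point is unseen with probability at least $1/2$. Even given the labels of all other points, its label is uniform on at least two values. Any learner therefore errs with probability at least $1/4$. $\square$

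### 5.2 Applications

**Unknown Model Class** Theorem 1(a) supplies an estimator of the kind postulated in Assumption 2 of Lee et al. (2021), with $\mathcal V=\widetilde O(\sqrt d)$. It also adapts to the unknown class, because misspecification never causes it to overshoot by more than $\epsilon$.

Given classes $\Pi_1,\dots,\Pi_L$, let $\widehat V_i$ be their estimates and $\epsilon_i$ their radii at failure probability $\delta/L$. Put $\widetilde V=\max_i(\widehat V_i-\epsilon_i)$. With probability at least $1-\delta$, every realizable class $\Pi_i$ satisfies $V^*-2\epsilon_i\le\widetilde V\le V^*$. The classes need be neither nested nor learnable.

**Refutation** For the class of Corollary 1, a constant number of examples distinguishes $V^*_\Pi=1$ from $V^*\le0.9$. So the equivalence between refutation and learning for binary classes fails with unboundedly many labels.

**Finite Action Sets** If $\mathcal U$ is finite, (1) and uniform convergence give $\mathrm{Learn}_n=O(\sqrt{d\log(nH|\mathcal U|)/n})$. The saving in episodes is then at most $\log|\mathcal U|$, up to the other logarithms. A large separation requires a very large action set.

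## 6 LIMITS UNDER REWARD FEEDBACK

We now consider two families without corrections. The first consists of *all MDPs*, with the usual observation of states and rewards. The second is *bandit classification*: $H=1$, the return is $\mathbf 1\{u=y\}$ for a random $y\in\mathcal U\cup\{\bot\}$, and $y$ is never shown.

Following the trajectory trees of Kearns et al. (1999), let a *tree* $z$ assign a feature to each action sequence of length less than $H$. Running $\pi$ on $z$ produces a *leaf* $\pi(z)\in\mathcal U^H$. When $H=1$, a tree is a feature and a leaf is an action.

**Definition 3.** Let $G(m)$ be the largest number of patterns $(\pi(z_1),\dots,\pi(z_m))$ that $\Pi$ has on $m$ trees. The *width* of $\Pi$ is $W=G(1)$. Its *capacity* is
$$\mathfrak C=\sup\{mk:\ m\ge1,\ k\ge2\text{ integers},\ G(m)\ge k^m\}.$$

The capacity combines the list exponential dimensions of Charikar and Pabbaraju (2023) across list sizes. We assume $W\ge2$ and $\mathfrak C<\infty$. Then $W\le\mathfrak C$, and the Natarajan dimension on trees is at most $\mathfrak C/2$. By (1),
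$$\ln G(n)\le\tfrac{\mathfrak C}2\ln(nW^2). \tag{3}$$

For example, tabular policies with $S$ contexts and $A$ actions have $\mathfrak C=\Theta(SA)$.

**Theorem 2.** *Let $\ell=\lceil\log_2(2\mathfrak C)\rceil$. For every policy class and every $n\le c\,\mathfrak C/\ell^{11}$, the family of all MDPs has $\mathrm{Est}_n\ge c/\ell^{8}$. If $H=1$, the same holds for bandit classification.*

To compare this with learning, we use the following bounds.

**Proposition 1.** *(a) For all MDPs, $\mathrm{Learn}_n=\widetilde O(\sqrt{W\mathfrak C/n})$. (b) For bandit classification, $\mathrm{Learn}_n=\widetilde O(\sqrt{\mathfrak C/n})$.*

Proposition 1 is assembled from known ideas and is proved in Appendix B for completeness. Part (a) is importance sampling. Part (b) combines shrinking lists (Hanneke et al., 2026), covers built from unlabeled data (Hopkins et al., 2022), and learned lists and exploration distributions (Cohen et al., 2025; Erez et al., 2024, 2026).

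**Corollary 2.** *For every policy class and every $T\ge\mathfrak C$, the following hold up to factors polylogarithmic in $T$.*

- *In bandit classification, $\mathcal V_T=\widetilde\Theta(\sqrt{\mathfrak C})$ and $\mathcal R_T=\widetilde O(\mathcal V_T)$.*
- *For all MDPs, $\mathcal R_T=\widetilde O(\sqrt W\,\mathcal V_T)=\widetilde O(\mathcal V_T^2)$.*

*Proof.* Theorem 2 gives $\mathcal V_T=\widetilde\Omega(\sqrt{\mathfrak C})$. When $\mathfrak C$ is bounded, the two-point argument of Appendix A.2 gives this instead. Now apply Proposition 1 and $W\le\mathfrak C$. For the upper bound on $\mathcal V_T$, learn a policy with half of the episodes and average its returns over the rest. $\square$

In bandit classification, then, no policy class has a distribution-free estimator with $\mathcal V\ll\mathcal R$. The same is true in general MDPs whenever the width is polylogarithmic.

## 7 CONCLUSION

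We studied the question of Lee et al. (2021) for arbitrary policy classes. With corrections, the Natarajan dimension characterizes the estimation of $V^*$, which can be infinitely easier than learning. With reward feedback, estimation is at most quadratically easier, and in bandit classification the two tasks have the same coefficient up to logarithms.

Our results are statistical and do not address computation. For general rewards, we do not know whether the factor $\sqrt W$ in Corollary 2 is necessary. Our lower bounds also use the freedom to choose the state space and the rewards, so they leave room for fast estimators in structured models such as linear MDPs.

## A OMITTED PROOFS

### A.1 Two tools for lower bounds

**Lemma 2.** *Suppose two priors on instances induce transcript laws within total variation $0.2$ for every $n$-episode algorithm. Suppose that under each prior, with probability at least $0.8$, the instance is a realizable member of the family, with $V^*\le v$ under the first and $V^*\ge v+g$ under the second. Then $\mathrm{Est}_n\ge g/10$.*

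*Proof.* Let an estimator have worst-case error $e$, and threshold it at $v+g/2$. The two error probabilities of this test sum to at least $0.8$. By Markov's inequality, each is at most $0.2+2e/g$. $\square$

For $D\ge2$, let $J=\mathrm{Bin}(2D,1/2)-D$. Let $\nu_0$ and $\nu_1$ be its laws conditioned on being even and odd, respectively.

**Lemma 3.** *The laws $\nu_0,\nu_1$ have equal moments of all orders below $2D$. Moreover,*
$$\nu_0(\{0\})\ge\frac1{\sqrt D},\qquad \mathbb E_{\nu_1}|J|-\mathbb E_{\nu_0}|J|\ge\frac1{2\sqrt D}.$$

*Proof.* Let $(\mathsf Df)(j)=2f(j)-f(j-1)-f(j+1)$. Then
$$\mathbb E_{\nu_0}f-\mathbb E_{\nu_1}f=2\cdot4^{-D}\sum_j(-1)^j\binom{2D}{D+j}f(j)=2\cdot4^{-D}(\mathsf D^Df)(0).$$
This vanishes for polynomials of degree below $2D$. For $f=\mathbf 1_{\{0\}}$ it equals $2\cdot4^{-D}\binom{2D}D$. For $f=|\cdot|$ we have $\mathsf Df=-2\cdot\mathbf 1_{\{0\}}$, so it equals $-4^{1-D}\binom{2D-2}{D-1}$. Finally, $\binom{2r}r\ge4^r/(2\sqrt r)$. $\square$

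We also use the fact that $B\sim\mathrm{Bin}(n,1/M)$ satisfies
$$\mathbb E\binom Br\le\frac{(n/M)^r}{r!}. \tag{4}$$

### A.2 Proof of Theorem 1(b)

Let $(h_i,x_i)_{i\le d}$ be shattered, with labels $u_i^0,u_i^1$. The state is a uniformly random index $i$, constant during the episode, with feature $x_i$. At step $h_i$ the correction is $u_i^1$ with probability $(1+\theta_i)/2$ and $u_i^0$ otherwise. At all other steps it is $\bot$. The return is $b_{h_i}$. Every such instance is realizable, and
$$V^*=\frac12+\frac1{2d}\sum_i|\theta_i| .$$

First let $d$ be finite and larger than a suitable constant. Put $D=\lceil\log_2(2d)\rceil$ and $\Delta=\min\{1,\sqrt{d/n}\}$. Under prior $a\in\{0,1\}$, let $\theta_i=\Delta J_i/D$ with independent $J_i\sim\nu_a$.

By Lemma 3, the two means of $V^*$ differ by at least $\Delta/(4D^{3/2})$. Its standard deviation is at most $\Delta/(4\sqrt d)$. Chebyshev's inequality gives the separation required by Lemma 2 with $g=\Delta/(8D^{3/2})$.

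To bound the total variation, condition on the sequence of states. Suppose index $i$ occurs $B$ times, and code its corrections as signs $\xi_1,\dots,\xi_B$. Their density with respect to the uniform law is $\mathbb E\prod_j(1+\theta_i\xi_j)$. By Cauchy–Schwarz and Parseval's identity, the two laws are within total variation
$$\Big(\sum_{r\ge2D}\binom Br\Delta^{2r}\Big)^{1/2}.$$
Average using (4) and sum over the independent indices. The total is at most $d\sqrt{2/(2D)!}\le0.2$, so Lemma 2 applies.

If $d$ is bounded by a constant, use one point and compare $\theta=0$ with $\theta=1/(5\sqrt n)$. The total variation is at most $\frac12\sqrt{(1+\theta^2)^n-1}\le0.2$, and $g=\theta/2$.

If $d=\infty$, use $5n^2$ shattered points and compare $\theta\equiv0$ with independent uniform $\theta_i\in\{\pm1\}$. The transcripts have the same law unless an index repeats, which has probability at most $0.1$. Here $g=1/2$. $\square$

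### A.3 List covers

A *list function* of size $K$ maps each point to a set of at most $K$ labels.

**Lemma 4.** *Let $\mathcal F$ take at most $W$ values at each point and have at most $k^m$ patterns on every $m$-tuple, where $k\ge2$. Let $S$ be a sequence of $N$ points, and put $t=\lceil\log_2(2k)\ln(2N)\rceil$.*

*There is a family of at most $(2NW)^{mt}$ list functions of size $2kt$, determined by $S$, such that each $f\in\mathcal F$ has a member $\Lambda_f$ with $f(z)\in\Lambda_f(z)$ for all $z\in S$.*

*If $S$ is i.i.d. and $f$ is fixed, then with probability at least $1-1/N$,*
$$\Pr_z[f(z)\notin\Lambda_f(z)]\le4mt\ln(2N)/N .$$

*Proof.* Use the blocks of Section 5.1.2, with $F$ now the set of all patterns of $\mathcal F$ on $z_1,\dots,z_m$. A block outputs the list $\{u:\omega_i(u\mid u_{<i})\ge1/(2k)\}$, which has size at most $2k$.

Suppose a tuple labeled by $f$ has $r$ positions whose label is missed. By (2), $(2k)^r\le k^m$, so $m-r\ge m/\log_2(2k)$. Average over tuples drawn from any subsequence of $S$ and over positions. Some block then covers a fraction $1/\log_2(2k)$ of that subsequence.

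Repeating on the uncovered points, a union of $t$ blocks covers $S$. The family consists of all unions of $t$ blocks with points from $S$. There are at most $m(NW)^{m-1}\le(2NW)^m$ blocks.

For fixed $f$ the labels are determined, so there are at most $(2N)^{mt}$ specifications by indices. Let $\eta=4mt\ln(2N)/N$. We may assume $mt\le N/2$, since otherwise $\eta>1$. A specification whose miss probability exceeds $\eta$ covers the points it does not use with probability at most $e^{-\eta N/2}=(2N)^{-2mt}$. A union bound finishes the proof. $\square$

### A.4 Proof of Theorem 2

We use the following form of the spread lemma.

**Lemma 5** (Mossel et al., 2022, Theorem 1.2). *There is an absolute constant $c_0\ge1$ with the following property. Let $A$ be a random subset of a finite set, of size at most $M\ge2$. Suppose $\Pr[S\subseteq A]\le\kappa^{-|S|}$ for all $S$, where $\kappa>1$. If each element is marked independently with probability $p\ge c_0\log_2(M)/\kappa$, then with probability at least $0.9$ some set in the support of $A$ is entirely marked.*

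By decreasing $c$, we may assume that $\mathfrak C$ exceeds any fixed constant. Choose $m,k$ with $mk=\mathfrak C$, and trees $z_1,\dots,z_m$ whose pattern set $F_0$ has $|F_0|\ge k^m$. Note that $W\ge k$.

All our instances have the same form. The initial state is a uniformly random index $i$ from a subset of $[m]$. The state then records $i$ and the actions played, and its feature is read from $z_i$. A Bernoulli reward is paid at the leaf. Thus $V^*$ is the average over $i$ of the largest leaf mean. When $H=1$ and the leaf means sum to at most one for each $i$, this is bandit classification.

**Case 1: $m\le\ell^{10}$.** Here $W\ge\mathfrak C/\ell^{10}$. Use instead a single tree on which $\Pi$ reaches $W$ leaves. Compare zero reward with reward one at a uniformly random such leaf. Both are realizable, and the total variation is at most $n/W\le0.2$. Lemma 2 applies with $g=1$.

**Case 2: $k\le\ell^{10}$.** By (1), $F_0$ shatters at least $m/\log_2(mW^2)\ge\mathfrak C/(3\ell^{11})\ge n$ coordinates. Apply the construction of Appendix A.2 with leaves as labels. The reward is a function of the played leaf and the hidden label, so hiding the label cannot help. This gives $\mathrm{Est}_n\ge c/\ell^{3/2}$.

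**Case 3: $m,k>\ell^{10}$.**

*Step 1: a dense projection.* Put $m'=\lfloor m/(2\ell^4)\rfloor$ and $K_j=W/2^j$. We construct sets $F_j\subseteq F_0$ that have at most $K_j$ values in each coordinate and satisfy $|F_j|\ge k^m2^{-jm/\ell}$. For $j\le\ell$, these two properties force $K_j\ge k/2$.

Given $F_j$, let $k_j=\lfloor K_j/(4\ell^2)\rfloor\ge2$. Suppose that $F_j$ has at most $k_j^{m'}$ patterns on every $m'$-tuple of coordinates. Apply Lemma 4 with $S=[m]$, for which $t\le\ell^2$. It covers $F_j$ by at most
$$(2mW)^{m'\ell^2}\le2^{2\ell^3m'}\le2^{m/\ell}$$
list functions of size at most $K_j/2$. Let $F_{j+1}$ be the largest part covered by one of them.

Since $K_\ell<1$, the construction stops at some $j<\ell$. Put $K=K_j$ and $\lambda=8\ell^2$. We have found $m'$ coordinates on which the projection $F$ of $F_j$ has at most $K$ values per coordinate, and
$$|F|\ge(K/\lambda)^{m'},\qquad m'K\ge\mathfrak C/(8\ell^4).$$
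If the tuple found has repeated coordinates, we replace the repeats by new ones, which cannot decrease $|F|$.

*Step 2: a spread family.* Let $\kappa=K/\lambda^2\ge\ell^6/128$. Among partial patterns shared by at least $\kappa^{-r}|F|$ members of $F$, where $r$ is the number of fixed coordinates, choose one with $r$ largest. Then $K^{m'-r}\ge\kappa^{-r}(K/\lambda)^{m'}$, so $r\le m'/2$.

Keep the other $M=m'-r$ coordinates, and let $L_i$ be the set of values of $F$ at coordinate $i$. Draw a uniformly random member that extends the partial pattern. View its restriction to the kept coordinates as a set $A$ of $M$ pairs $(i,u)$. By maximality of $r$, $\Pr[S\subseteq A]\le\kappa^{-|S|}$ for every $S$. Also,
$$M\ge\ell^6/8,\qquad M\kappa\ge c\,\mathfrak C/\ell^8 .$$

*Step 3: the priors.* Put $D=\ell$ and $p=c_0\ell/\kappa$, so that $pD^2\le1$. Let $\mu=KpD^2=64c_0\ell^7$ and $\gamma=1/(6\mu)$.

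Under prior $a\in\{0,1\}$, draw independent $J_i\sim\nu_a$ for the $M$ kept indices. Mark each leaf in $L_i$ independently with probability $q_i=pJ_i^2$. Marked leaves have mean reward $\gamma$, and all other leaves have reward zero. By a Chernoff bound, except with probability $M2^{-6\mu}$, every index has at most $6\mu$ marks. Its leaf means then sum to at most one.

For the analysis only, add fictitious marks with probability $p$ at the indices where $J_i=0$. Given $(J_i)$, each pair is now marked independently with probability at least $p$. By Lemma 5, with probability at least $0.9$, some $\pi\in\Pi$ reaches a real mark at every index with $J_i\ne0$. The other indices have no reward. Hence $\pi$ is exactly optimal, and
$$V^*=\gamma\,|\{i:J_i\ne0\}|/M .$$

Under prior $1$, this equals $\gamma$. Under prior $0$, Lemma 3 and Chebyshev's inequality show that it is at most $\gamma(1-1/(2\sqrt D))$, except with probability $D/M$. So the separation in Lemma 2 holds with $g=\gamma/(2\sqrt D)\ge c/\ell^8$.

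*Step 4: indistinguishability.* Give the algorithm the mark of each leaf it plays, and condition on the sequence of initial states. Given $q_i$, each newly played leaf in $L_i$ has an independent $\mathrm{Ber}(q_i)$ mark, however it was chosen. So if index $i$ occurs $B$ times, its observations can be simulated from $B$ conditionally independent $\mathrm{Ber}(q_i)$ bits.

The probability of a bit string $\xi$ is $\prod_{j\le B}\big(\mathbf 1\{\xi_j=0\}+q_i(2\xi_j-1)\big)$. As a function of $\xi$, the coefficient of $q_i^r$ has $\ell_1$ norm at most $2^r\binom Br$. By Lemma 3, the moments of $q_i$ agree under the two priors for $r<D$. Using (4) and summing over indices, the total variation is at most
$$\frac M2\sum_{r\ge D}\frac{(2pD^2n/M)^r}{r!}\le\frac M{D!}\le0.2,$$
provided that $n\le M/(2pD^2)$. Since $M/(2pD^2)=M\kappa/(2c_0\ell^3)\ge c\,\mathfrak C/\ell^{11}$, Lemma 2 completes the proof. $\square$

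## B LEARNING BOUNDS

### B.1 Proof of Proposition 1(a)

For a complete sequence $\tau$ of features and actions, let $w(\tau)=1$ if some $\pi\in\Pi$ is consistent with it, and $w(\tau)=0$ otherwise. Extend $w$ to prefixes by
$$w(\tau,x)=\sum_uw(\tau,x,u),\qquad w(\tau,x,u)=\max_{x'}w(\tau,x,u,x').$$
Choosing the maximizing features builds a tree with $w(x_1)$ reachable leaves. Thus $w(x_1)\le W$.

Explore by playing $u$ with probability $w(\tau,x,u)/w(\tau,x)$. The product $q$ of these probabilities along an episode telescopes to $q\ge1/W$. Let $X(\pi)$ be the return divided by $q$ if the episode is consistent with $\pi$, and zero otherwise. Then $\mathbb EX(\pi)=V^\pi$ and $0\le X(\pi)\le W$.

Each trajectory lies on a tree, so over $n$ episodes the vector $(X_i(\pi))_i$ takes at most $G(n)$ values. Let $e=\mathbb E\sup_\pi|\frac1n\sum_iX_i(\pi)-V^\pi|$. Symmetrization, Massart's lemma and $X^2\le WX$ give
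$$e\le2\sqrt{2W(1+e)\ln(2G(n))/n}.$$
The empirical maximizer has expected suboptimality at most $\min\{1,2e\}$. By (3), this is $\widetilde O(\sqrt{W\mathfrak C/n})$. $\square$

### B.2 Proof of Proposition 1(b)

Let $\ell=\lceil\log_2(2n\mathfrak C)\rceil$ and $\epsilon=\sqrt{\mathfrak C/n}$. We may assume $\epsilon\le1/2$. We use $O(\ell)$ phases of $n$ episodes and obtain error $O(\ell^4\epsilon)$, which suffices after rescaling $n$. Let $\pi^*\in\Pi$ be optimal, and let $(x,y)$ denote a fresh feature and hidden label. The first phase only collects a sample $S$ of $n$ features.

*A subroutine.* Its inputs are a list function $\Lambda$ of size $K$, a finite family $\mathcal L$ of list functions, and a number $B\ge1$. It keeps a weight on each member of $\mathcal L$, initially one.

In round $t$, draw $L_t\in\mathcal L$ in proportion to the weights. Independently, play each action of $\Lambda(x_t)$ with probability $1/K$. With the remaining probability, play arbitrarily and record no success. Define
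$$v_t(x,u)=B+|\{t'<t:u\in L_{t'}(x)\}|,\qquad g_t(L)=\frac{B\,\mathbf 1\{\text{success},\ u_t\in L(x_t)\}}{v_t(x_t,u_t)}\in[0,1],$$
and multiply the weight of $L$ by $1+g_t(L)$. The output is $v=v_{n+1}$.

Comparing the total weight with the weight of a fixed $L$ gives
$$\ln 2\cdot\mathbb E\sum_tg_t(L)\le\ln|\mathcal L|+\mathbb E\sum_tg_t(L_t).$$
For each $(x,u)$, we have $\sum_t\mathbf 1\{u\in L_t(x)\}/v_t(x,u)\le1+\ln n$. So the last expectation is at most $(B/K)(1+\ln n)$. Since $v_t\le v$,
$$\mathbb E\,\frac{\mathbf 1\{y\in L(x)\cap\Lambda(x)\}}{v(x,y)}\le\frac2n\Big(1+\ln n+\frac KB\ln|\mathcal L|\Big). \tag{5}$$

*Shrinking the lists.* Start from $\Lambda(x)=\{\pi(x):\pi\in\Pi\}$ and $K=W$. While $K>1/\epsilon$, put $k=\lceil\epsilon K\rceil$ and $m=\lfloor\mathfrak C/k\rfloor+1$. By the definition of capacity, $G(m)<k^m$.

Lemma 4 applied to $S$ gives a family $\mathcal L$ of list functions of size $K'=2k\ell^2$, with $\ln|\mathcal L|=O(\ell^3\mathfrak C/k)$. Except with probability $1/n$, one member $L$ misses $\pi^*$ with probability $O(\ell^3\epsilon^2)$.

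Run the subroutine with $B=2nK'/K$, and set $\Lambda'(x)=\{u\in\Lambda(x):v(x,u)\ge2B\}$. This list has size at most $nK'/B=K/2$. Multiplying (5) by $2B$ gives
$$\Pr[y\in L(x)\cap\Lambda(x),\ y\notin\Lambda'(x)]=O\Big(\frac{\ell K'}K+\frac{K\ln|\mathcal L|}n\Big)=O(\ell^3\epsilon).$$
Replace $(\Lambda,K)$ by $(\Lambda',K/2)$. After at most $\ell$ phases, $\Lambda$ has size at most $1/\epsilon$ and
$$\Pr[y=\pi^*(x)\notin\Lambda(x)]=O(\ell^4\epsilon).$$

*Choosing a policy.* Let $\Pi_0$ contain one policy for each pattern of $\Pi$ on $S$. By (3), $\ln|\Pi_0|=O(\ell\mathfrak C)$. The standard double-sample bound shows that, except with probability $1/n$, the representative $\pi_0$ of $\pi^*$ disagrees with it on mass $O(\ln(nG(2n))/n)=O(\ell\epsilon^2)$.

Run the subroutine with $\mathcal L=\Pi_0$, $K=1/\epsilon$ and $B=n\epsilon$. Put $q(u\mid x)=v(x,u)/(2n)$ for $u\in\Lambda(x)$. These numbers sum to at most one. Play according to $q$ for $n$ more episodes, again recording no success with the remaining probability. Let
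$$X_t(\pi)=\frac{\mathbf 1\{\text{success},\ u_t=\pi(x_t)\}}{q(u_t\mid x_t)},\qquad \Psi(\pi)=\frac1{n\epsilon}\sum_t\ln(1+\epsilon X_t(\pi)),$$
and return a maximizer $\hat\pi$ of $\Psi$ over $\Pi_0$.

Given the earlier phases, $X_t(\pi)$ has mean at most $V^\pi$. So $\mathbb Ee^{n\epsilon(\Psi(\pi)-V^\pi)}\le1$, and hence
$$\mathbb E\max_{\pi\in\Pi_0}(\Psi(\pi)-V^\pi)\le\frac{\ln|\Pi_0|}{n\epsilon}=O(\ell\epsilon).$$
By (5), $\mathbb EX_t(\pi_0)^2=O(\ell)$. Also, $\mathbb EX_t(\pi_0)\ge V^*-O(\ell^4\epsilon)$. The inequality $\ln(1+a)\ge a-a^2/2$ now gives $\mathbb E\Psi(\pi_0)\ge V^*-O(\ell^4\epsilon)$. Since $\Psi(\hat\pi)\ge\Psi(\pi_0)$, we conclude that $\mathbb EV^{\hat\pi}\ge V^*-O(\ell^4\epsilon)$. $\square$
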